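# JUMPS THAT LEAVE NO TRACE: THE CRITICAL JUMP LENGTH OF HIGH-DIMENSIONAL STOCHASTIC SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

JumpSampler perturbs a pretrained sampler at random steps with isotropic Student's $t$ jumps whose length does not depend on the dimension $d$. A constant fraction of trajectories is perturbed, and the known total variation guarantee is correspondingly a constant. We ask how long the jumps must be before the output distribution can register them. For stochastic samplers whose drift has norm $O(\sqrt d)$, we show that the critical length is

$$\rho_*=\Big(\frac{d\log m}{m}\Big)^{1/4},\qquad m=\min\Big\{L,\;K,\;\frac{d}{\log d}\Big\},$$

where $L$ is the Lipschitz constant of the drift and $K$ is the number of steps. Much shorter jumps have a vanishing effect on every such sampler. For much longer jumps, an explicit sampler asymptotically attains the known bound. Since $\rho_*\gtrsim\sqrt{\log d}$, the effect of JumpSampler tends to zero in high dimension, even for discontinuous drifts and arbitrarily fine grids. For the default jump law, we determine the worst-case total variation distance up to constants: it is $d^{-1/2}+\rho_*^{-3}$. Sampler noise is essential, since a deterministic sampler with a 1-Lipschitz drift can register almost every jump.

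## 1 INTRODUCTION

Several methods give diffusion models (Song et al., 2021) heavier tails, either by changing the training noise (Yoon et al., 2023; Pandey et al., 2024) or by transforming the output (Cherkaoui et al., 2026). JumpSampler (Anonymous, 2026) instead adds a few random jumps during inference. Its analysis shows that the output acquires a polynomial tail. It also bounds the total variation distance from the base sampler by the probability that a jump occurs.

That analysis leaves open how much probability mass the jumps actually move. A jump is a unit vector times a scalar of order one, so in a 4096-dimensional latent space it changes each coordinate by about $1/64$. Such a change may be lost in the sampler's own noise. On the other hand, a learned drift observes the whole state at every step, may have an enormous Lipschitz constant, and could amplify a small disturbance into a different sample.

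Existing perturbation bounds do not decide between these possibilities. Harnack and shifted-divergence inequalities (Wang, 1997; Feldman et al., 2018; Altschuler & Chewi, 2023) are sharp for a prescribed displacement, but give no decay in $d$ for a displacement of length one. Comparisons of Fokker–Planck equations (Bogachev et al., 2016) handle changes in the drift and diffusion coefficients, whereas a jump is nonlocal.

We answer the question with matching upper and lower bounds for the finite-step algorithm. The contributions are:

- **Invisibility without Smoothness:** Any fixed jump law has a vanishing total variation effect as $d\to\infty$, uniformly over stochastic samplers with measurable drift of norm $O(\sqrt d)$ and over the number of steps (Theorem 1).
- **The Critical Jump Length:** The transition occurs at $\rho_*$, which decreases from order $d^{1/4}$ to order $\sqrt{\log d}$ as the sampler becomes rougher and finer. Above it, the bound of Anonymous (2026) is asymptotically attained (Theorem 2).
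- **Sharp Rates for Student's $t$ Jumps:** We determine the order of the worst-case distance for every $0<\nu<4$, including the default $\nu=3$ (Theorem 3).

## 2 BACKGROUND

### 2.1 Euler-Type Samplers with Jumps

We use a uniform grid on $[0,1]$ and number the steps in the order of execution. Fix $\lambda,\beta>0$ and $K\ge\max\{2,2\lambda\}$. Put $h=1/K$ and $t_k=1-(k-1)h$. Starting from $X^0_0=X^J_0=X_0\sim\mathcal N(0,I_d)$, the base sampler and JumpSampler are

$$X^0_k=\Psi_k(X^0_{k-1};\xi_k),\qquad X^J_k=\Psi_k(X^J_{k-1};\xi_k)+B_ka_k\rho_ku_k,\qquad 1\le k\le K,$$

where

$$\Psi_k(x;\xi)=x+hF_k(x)+\sigma_k\sqrt h\,\xi,\qquad a_k=t_k^\beta,\qquad p_k=\lambda ht_k^\beta .$$

Here $\xi_k\sim\mathcal N(0,I_d)$, $B_k\sim\mathrm{Bernoulli}(p_k)$, $u_k$ is uniform on the unit sphere, and $\rho_k$ is a copy of a radius $\rho\ge0$. All these variables are independent. The original algorithm takes $\rho\sim|\mathrm{StudentT}(\nu)|$, but we allow any law.

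### 2.2 The No-Jump Bound

Let $Q^0$ and $Q^J$ be the laws of $X^0_K$ and $X^J_K$. The two outputs coincide when no jump occurs. This gives the bound (Anonymous, 2026, Theorem 3 and Remark 4)

$$\mathrm{TV}(Q^J,Q^0)\le\pi_J:=1-\prod_{k=1}^K(1-p_k). \tag{1}$$

The right side is at least $1-e^{-\lambda/(\beta+1)}$ in every dimension. Appendix A discusses further related work.

## 3 METHOD

### 3.1 Motivation

Regularity of the drift alone cannot improve Equation 1 in high dimension.

**Proposition 1** (Deterministic samplers can register almost every jump). *Let $d\ge3$ and $\rho>0$ almost surely. There is a sampler with $\sigma_k=0$ and 1-Lipschitz drifts of norm at most $\sqrt d$ such that $\mathrm{TV}(Q^J,Q^0)\ge\pi_J(1-CK^2/d)$, where $C$ is absolute.*

*Proof.* See Appendix B.1. □

For stochastic samplers, the following heuristic predicts the answer. An isotropic jump of length $r$ resembles heat flow for time $r^2/d$. It therefore moves a law with Fisher information $O(d)$ by only about $r^2/\sqrt d$ in Wasserstein distance.

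A sampler can react on a time scale $1/m$, limited by its Lipschitz constant $L$, its step size and the size of its drift. During that time its noise moves any given coordinate by about $m^{-1/2}$. The jump time is unknown, so the jump must stand out among about $m$ such fluctuations. Equating $r^2/\sqrt d$ with $\sqrt{\log m/m}$ leads to the definitions

$$m:=\min\{L,K,d/\log d\},\qquad \rho_*:=(d\log m/m)^{1/4}.$$

### 3.2 A Jump-Detecting Sampler

Our lower bounds use a sampler that monitors the squared norm of its state and records a sudden increase in its first coordinate. Write $x=(x_1,x')$ and define

$$g_k(x)=x_1+\frac{\min\{\|x'\|^2,4d\}-(d-1)(1+kh)}{4\sqrt d}.$$

Let $\mathrm{clip}$ denote projection onto $[-1,1]$, and put

$$\phi_0(z)=-\mathrm{clip}(z),\qquad \phi_1(z)=\begin{cases}\phi_0(z),&z\le2,\\ \mathrm{clip}(z-3),&z\ge2.\end{cases}$$

Given $0<\alpha\le1/4$ and $1\le A\le\sqrt d$, set $\Delta=A\sqrt{\log m/m}$, $\ell=\min\{m,\sqrt d/\Delta\}$ and $k_0=\lceil\alpha K\rceil$. The detector has $\sigma_k=1$ and

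$$F_k(x)=\frac{\ell\Delta}{2}\,\phi\Big(\frac{g_{k-1}(x)}{\Delta}\Big)e_1,\qquad \phi=\begin{cases}\phi_0,&k\le k_0,\\ \phi_1,&k>k_0.\end{cases} \tag{2}$$

The first $k_0$ steps draw $g$ into a narrow well around zero. Later steps hold it there unless a jump carries it over the barrier, in which case they keep it out.

## 4 THEORETICAL ANALYSIS

### 4.1 Stochastic Base Samplers and Regularity

Fix $\kappa\ge1$ and let $L\in[2,\infty]$.

**Assumption 1** (Scale of drift and noise). *Each $F_k$ is Borel measurable, $\sup_x\|F_k(x)\|\le\kappa\sqrt d$, and $\kappa^{-1}\le\sigma_k\le\kappa$.*

**Assumption 2** (Optional Lipschitz regularity). *Each $F_k$ is $L$-Lipschitz. The value $L=\infty$ imposes no condition.*

Define the worst-case effect of the jumps by

$$\mathsf T(\rho):=\sup\mathrm{TV}(Q^J,Q^0),$$

where the supremum is over all samplers satisfying both assumptions.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa,\lambda,\beta$, and on $\nu$ for Student's $t$ radii. They never depend on $d$, $K$ or $L$. We take $d$ larger than such a constant. Note that $c\sqrt{\log d}\le\rho_*\le d^{1/4}$.

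### 4.2 Separation between Invisible and Visible Jumps

**Theorem 1** (Short jumps are invisible). *For every radius law,*

$$\mathsf T(\rho)\lesssim\mathbb E\min\Big\{1,\frac{1+\rho^2}{\rho_*^2}\Big\}.$$

*In particular, for any fixed radius law, $\mathsf T(\rho)\to0$ as $d\to\infty$, uniformly in $K$ and $L$.*

*Proof.* See Appendices B.2–B.4. □

**Theorem 2** (Critical jump length). *Let $\rho\equiv r$, and let $r,K,L$ vary arbitrarily as $d\to\infty$.*

1. *If $r/\rho_*\to0$, then $\mathsf T(r)\to0$.*
2. *If $r/\rho_*\to\infty$, then $\pi_J-\mathsf T(r)\to0$.*

*Proof.* See Appendices B.5 and B.6. □

The samplers in our lower bounds satisfy $h\,\mathrm{Lip}(F_k)<1$. They therefore also meet the Lipschitz and non-collapse assumptions of Anonymous (2026).

### 4.3 Sharp Stability for Student's $t$ Jumps

**Theorem 3** (Worst-case total variation). *Let $\rho\sim|\mathrm{StudentT}(\nu)|$ with $0<\nu<4$. Then*

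$$\mathsf T(\rho)\asymp G_d+\rho_*^{-\nu},\qquad G_d:=\mathbb E\min\Big\{1,\frac{\rho^2}{\sqrt d}\Big\}\asymp\begin{cases}d^{-\nu/4},&\nu<2,\\ d^{-1/2}\log d,&\nu=2,\\ d^{-1/2},&\nu>2.\end{cases}$$

*Proof.* See Appendix B.7. □

The term $G_d$ comes from a slight inflation of the norm, which occurs even without drift. The term $\rho_*^{-\nu}$ is the order of the probability that a jump exceeds the critical length.

**Remark 1** (Extensions). The proofs of the upper bounds use the schedule only through $a_k\le1$ and $p_k\le\min\{1/2,\lambda ht_k^\beta\}$. They extend in three ways.

- *Linear drift terms.* One may add $c_kx$ to $F_k$, with $|c_k|\le\kappa$ and $K\ge2\kappa$. Dividing the state by $\prod_{j\le k}(1+hc_j)$ removes this term and changes $\kappa$, $L$ and the jump lengths by bounded factors.
- *Degenerate final steps.* If the assumptions hold only where $t_k\ge\epsilon$, with $\epsilon\le1/2$, the bounds hold with an extra term $2\lambda\epsilon$ and constants depending on $\epsilon$. To see this, delete the jumps with $t_k<2\epsilon$, apply the bounds to the steps with $t_k\ge\epsilon$, and treat the remaining steps as post-processing.
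- *Unbounded Lipschitz drifts.* For fixed finite $L$, the bound on $\|F_k\|$ can be dropped if constants may depend on $L$. After centering at the noiseless trajectory, $\mathbb E\|X^0_k\|^2+\mathbb E\|F_k(X^0_{k-1})\|^2\le C_Ld$. This is all the proof needs when $m<d/\log d$.

## 5 EXAMPLES

Table 1 specializes the results to the default $\nu=3$.

Table 1: **Critical length and worst-case effect, up to constants.** The bound in Equation 1 is of order one in every row.

| Regime | Critical length $\rho_*$ | $\mathsf T(\rho)$ for $\nu=3$ |
|---|---|---|
| $\min\{L,K\}=O(1)$ | $d^{1/4}$ | $d^{-1/2}$ |
| $\min\{L,K\}=d^{s}$, $0<s\le1/3$ | $(d^{1-s}\log d)^{1/4}$ | $d^{-1/2}$ |
| $\min\{L,K\}=d^{s}$, $1/3<s<1$ | $(d^{1-s}\log d)^{1/4}$ | $(d^{1-s}\log d)^{-3/4}$ |
| $\min\{L,K\}\ge d/\log d$ | $\sqrt{\log d}$ | $(\log d)^{-3/2}$ |

The upper bounds survive any decoder or feature map. Every tail probability changes by at most $\mathsf T(\rho)$. The population version of the Embedded Characteristic Score used by Anonymous (2026) changes by at most $2\mathsf T(\rho)$. This is consistent with their polynomial-tail theorem: the tail is present, but the mass added to it vanishes with the dimension.

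## 6 CONCLUSION

For stochastic samplers, JumpSampler has a non-vanishing effect in high dimension only if its jump length grows with $d$. The necessary growth is $\rho_*$, which lies between orders $\sqrt{\log d}$ and $d^{1/4}$.

Our constants are not optimized, so the theorems do not give numerical bounds for a particular trained model. For $\nu\ge4$, Theorem 1 still applies, and the upper bound of Theorem 3 holds with any exponent below four. We do not determine the exact rate in all regimes for those $\nu$.

# APPENDIX

Section A describes the closest earlier work and the tools taken from it. Section B contains the proofs.

## A EXTENDED RELATED WORK

### A.1 Harnack Inequalities and Noisy Iterations

Wang (1997) introduced dimension-free Harnack inequalities, and Arnaudon et al. (2006) proved them by coupling. Discrete counterparts appear in Feldman et al. (2018) and Altschuler & Chewi (2023). Bravo et al. (2025) allow a general modulus of continuity. Our Lemma 3 is an instance of this known method. Applied directly to a jump of length $r$, it gives a bound of order $r\sqrt L$, which does not decrease with $d$.

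### A.2 Perturbation of Time Marginals

Lemma 1 is a discrete version of the time-reversal argument of Föllmer (1985). Lemma 2 uses a standard heat-flow estimate, as in Otto & Villani (2000). Bogachev et al. (2016) use logarithmic gradients to compare diffusions with different diffusion matrices. Giapitzakis et al. (2026) charge drift errors against the variance of conditional expectations of a test function, and Proposition 2 uses a windowed form of the same accounting.

Paulin & Whalley (2026) control the bias from stochastic-gradient noise through Gaussian convolution inequalities. Zhang et al. (2026) observe that perturbations in random directions barely alter generated images. To our knowledge, the critical length, the uniform result for measurable drifts and the matching detector are new.

## B PROOFS OF THEOREMS

Write $\bar r=\max\{1,r\}$ and $\rho_0=(d/m)^{1/4}$. Call the parameters *saturated* if $m=d/\log d$, in which case $\rho_*^2\le\log d$. Set $\varepsilon_d=d^{-1/4}$ in the saturated case and $\varepsilon_d=0$ otherwise.

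### B.1 Proof of Proposition 1

*Proof.* For $0<\gamma\le1$, take $F_1(x)_i=\gamma\sin(x_i/\gamma)$ and $F_k=0$ for $k>1$. Let $H(y)=d^{-1}\sum_i\cos(y_i/\gamma)$.

Under $Q^0$ the coordinates are independent, so $\mathrm{Var}\,H\le1/d$. As $\gamma\to0$, the variable $X_{0,i}/\gamma$ becomes uniform modulo $2\pi$. Hence $\mathbb EH\to-\mu$, where

$$\mu=-\frac1{2\pi}\int_0^{2\pi}\cos(\theta+h\sin\theta)\,d\theta=\frac1{2\pi}\int_0^{2\pi}\sin\theta\,\sin(h\sin\theta)\,d\theta\ge\frac h4 .$$

We have $X^J_K=X^0_K+V$, where the sum $V$ of the jumps is independent of $X^0_K$. Given at least one jump, $V_i\pm V_j$ has a density for $i\ne j$. By the Riemann–Lebesgue lemma, the off-diagonal terms in the conditional expectation of $H(X^J_K)^2$ vanish as $\gamma\to0$. That expectation is therefore at most $1/d+o(1)$.

For small $\gamma$, Chebyshev's inequality shows that $\{H<-\mu/2\}$ has probability at least $1-CK^2/d$ under $Q^0$, and at most $CK^2/d$ given a jump. Since $Q^J$ is the mixture of these two laws with weights $1-\pi_J$ and $\pi_J$, the claim follows. □

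### B.2 Jumps as Small Transports

We split each step in two. Put $\tau=h/2$, $b_{2k-1}=2F_k$, $b_{2k}=0$ and $s_{2k-1}=s_{2k}=\sigma_k$. With independent standard Gaussian vectors $\zeta_j$, let

$$S_0=X_0,\qquad S_j=S_{j-1}+\tau b_j(S_{j-1})+s_j\sqrt\tau\,\zeta_j,\qquad1\le j\le2K .$$

Let $S^J$ be the same chain with the $k$-th jump added at index $j_k=2k-1$. Even half-steps only add independent noise, so $S_{2K}\sim Q^0$ and $S^J_{2K}\sim Q^J$. Let $q_j$ be the density of $S_j$, and write $I(q)=\int\|\nabla\log q\|^2q$.

**Lemma 1** (Time-averaged Fisher information). $\ \tau\sum_{j=1}^{2K}I(q_j)\lesssim d$.

*Proof.* Let $P$ be the path law of $S$, and let $\bar P$ be the path law with zero drift. The forward chain rule gives

$$\mathrm{KL}(P\|\bar P)=\sum_j\frac{\tau\,\mathbb E\|b_j(S_{j-1})\|^2}{2s_j^2}\le2\kappa^4d .$$

Put $v_j=1+\tau\sum_{i\le j}s_i^2$. Under $\bar P$, the law of $S_{j-1}$ given $S_j$ is Gaussian, with mean $S_j-\tau s_j^2S_j/v_j$ and covariance $(v_{j-1}/v_j)\tau s_j^2I_d$. Under $P$, Tweedie's formula gives

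$$\mathbb E[S_{j-1}\mid S_j]=S_j-\tau\,\mathbb E[b_j(S_{j-1})\mid S_j]+\tau s_j^2\nabla\log q_j(S_j).$$

Both reversed processes are Markov. Apply the chain rule backward, together with the inequality $\mathrm{KL}(\mu\|\mathcal N(z,wI_d))\ge\|\mathrm{mean}(\mu)-z\|^2/(2w)$. This yields

$$\sum_j\frac{\tau s_j^2}{2}\,\mathbb E\Big\|\nabla\log q_j(S_j)+\frac{S_j}{v_j}-\frac{\mathbb E[b_j(S_{j-1})\mid S_j]}{s_j^2}\Big\|^2\le2\kappa^4d .$$

The last two terms inside the norm have second moments $O(d)$, which proves the lemma. □

**Lemma 2** (Transport cost of an isotropic jump). *Let $Z\sim q$ have a finite second moment, and let $u$ be independent and uniform on the sphere. Then*

$$W_2\big(\mathcal L(Z),\mathcal L(Z+ru)\big)\le\frac{r^2\sqrt{I(q)}}{2d}+r\sqrt{2/d}.$$

*Proof.* Write $u=G/\|G\|$ with $G$ standard Gaussian. Then

$$\mathbb E\|ru-rG/\sqrt d\|^2=r^2\,\mathbb E(1-\|G\|/\sqrt d)^2\le r^2\,\mathbb E(1-\|G\|^2/d)^2=2r^2/d .$$

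The laws $q^t=q*\mathcal N(0,tI_d)$ solve the continuity equation with velocity $-\frac12\nabla\log q^t$, and $I(q^t)\le I(q)$ by convexity. Along such a solution, $W_2$ is at most the time integral of the $L^2$ norm of the velocity (Ambrosio et al., 2008, Theorem 8.3.1). Take $t=r^2/d$ and use the triangle inequality. □

By Lemmas 1 and 2, for each $r$ there are couplings $(Z_k,Z'_k)$ of $S_{j_k}$ and $S_{j_k}+a_kru$ whose distances $D_k=\|Z'_k-Z_k\|$ satisfy

$$h\sum_k\mathbb ED_k^2\lesssim\bar r^4/d. \tag{3}$$

### B.3 Propagation of a Perturbation at a Random Step

Let $P_{j,n}(x)$ be the law of $S^J_{j+n}$ given $S^J_j=x$.

**Lemma 3** (Smoothing over a window). *Let $j$ be odd, $1\le n\le2K-j$, $w=n\tau$ and $D=\|y-x\|$. Put $\Gamma=0$ if $n=1$, and $\Gamma=\min\{2LD,4\kappa\sqrt d\}$ otherwise. Then*

$$1+\chi^2\big(P_{j,n}(y)\,\|\,P_{j,n}(x)\big)\le\exp\big(\kappa^2w(D/w+\Gamma)^2\big).$$

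*Proof.* By joint convexity of $\chi^2$, we may condition on the jumps in the window. Run the chain from $y$, and subtract $(1-i/n)(y-x)$ from its state after $i$ half-steps. The shifted chain starts at $x$ and ends at the same point as the chain from $y$.

Its Gaussian transitions have the original covariances. Their means differ from the original ones by at most $\tau(D/w+\Gamma)$. For $n=1$ this uses $b_{j+1}=0$. Each half-step therefore multiplies the second moment of the path likelihood ratio by at most $\exp(\kappa^2\tau(D/w+\Gamma)^2)$. Multiply these factors and apply data processing. □

Fix a Borel function $f:\mathbb R^d\to[0,1]$, and put $U_j(x)=\mathbb E[f(S^J_{2K})\mid S^J_j=x]$. Define

$$\mathcal E(r)=\sum_kp_k\big|\mathbb EU_{j_k}(S_{j_k}+a_kru)-\mathbb EU_{j_k}(S_{j_k})\big| .$$

Switching off the jumps one at a time, starting with the first, gives

$$|Q^J(f)-Q^0(f)|\le\mathbb E\,\mathcal E(\rho). \tag{4}$$

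Clearly $\mathcal E(0)=0$ and $\mathcal E\le\lambda$.

**Proposition 2** (Effect of a jump at a random step). *For all $r\ge0$ and $\theta>0$, uniformly in $f$ and in the radius law,*

$$\mathcal E(r)\lesssim e^{5\kappa^2\theta}\Big(\frac{\bar r^2}{\sqrt d}+\varepsilon_d\Big)+\frac{m\bar r^4}{\theta d}.$$

*Proof.* **Choice of windows.** Put $c_0=1/(128\kappa^4)$, $n=\max\{1,\lfloor c_0/(m\tau)\rfloor\}$ and $w=n\tau$. Then $c_0/(2m)\le w\le1/m$. If $n\ge2$, then $w\le c_0/m$ and $K>m$, so $m$ equals $L$ or $d/\log d$.

The $k$-th window starts at $j_k$ and has $n_k=\min\{n,2K-j_k\}$ half-steps. Its length is $w_k=n_k\tau$. Let $\chi_k^2$ be the divergence in Lemma 3 for this window, with $x=Z_k$ and $y=Z'_k$. We use $\Gamma\le2D_k/w_k$ in the unsaturated case and $2\kappa^2w_k\Gamma^2\le\frac14\log d$ in the saturated case. This gives

$$\chi_k^2\le\begin{cases}\exp(9\kappa^2D_k^2/w_k)-1,&\text{unsaturated},\\ d^{1/4}\exp(2\kappa^2D_k^2/w_k),&\text{saturated}.\end{cases} \tag{5}$$

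Let $V_k(x)$ be the variance of $U_{j_k+n_k}$ under $P_{j_k,n_k}(x)$. By Cauchy–Schwarz,

$$|U_{j_k}(Z'_k)-U_{j_k}(Z_k)|\le\min\Big\{1,\sqrt{\chi_k^2\,V_k(Z_k)}\Big\}. \tag{6}$$

**Total variance of the windows.** The process $M_j=U_j(S^J_j)$ is a martingale with values in $[0,1]$, so $\sum_j\mathbb E(M_j-M_{j-1})^2\le1$. The quantity $\mathbb EV_k(S^J_{j_k})$ is the part of this sum that lies in the $k$-th window. Each index lies in at most $n$ windows.

No jump occurs with probability at least $e^{-2\lambda}$, independently of the Gaussian variables. Hence $\mathcal L(S_j)\le e^{2\lambda}\mathcal L(S^J_j)$, and

$$h\sum_k\mathbb EV_k(Z_k)\le e^{2\lambda}hn\lesssim w. \tag{7}$$

**Full windows.** Consider the indices with $n_k=n$. By Equation 3 and Markov's inequality, the events $\{D_k^2>\theta w\}$ contribute at most $Cm\bar r^4/(\theta d)$ to $\mathcal E(r)$. By Equations 6 and 7 and Cauchy–Schwarz, their complements contribute at most

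$$C\Big(w\,h\sum_{k:\,n_k=n}\mathbb E\big[\chi_k^2;\,D_k^2\le\theta w\big]\Big)^{1/2}.$$

In the unsaturated case, $\chi_k^2\le9\kappa^2e^{9\kappa^2\theta}D_k^2/w$ on these events. The factors of $w$ cancel, and Equation 3 gives $Ce^{5\kappa^2\theta}\bar r^2/\sqrt d$. In the saturated case, $w\le(\log d)/d$, so the expression is at most $C(wd^{1/4}e^{2\kappa^2\theta})^{1/2}\lesssim e^{\kappa^2\theta}\varepsilon_d$.

**Shortened windows.** If $n_k<n$, then $w_k=(2K-2k+1)\tau\ge t_k/2$. In the unsaturated case, Equation 5 shows that the right side of Equation 6 is at most $CD_k/\sqrt{t_k}$. These windows therefore contribute at most

$$C\Big(h\sum_kt_k^{2\beta-1}\Big)^{1/2}\Big(h\sum_k\mathbb ED_k^2\Big)^{1/2}\lesssim\frac{\bar r^2}{\sqrt d},$$

because $\beta>0$. In the saturated case there are at most $n$ such windows, and they contribute at most $\lambda hn\lesssim\varepsilon_d$. □

### B.4 Proof of Theorem 1

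*Proof.* Take $\theta=\log m/(40\kappa^2)$ in Proposition 2, so that $e^{5\kappa^2\theta}=m^{1/8}$. We have $\bar r^2/\sqrt d=(\bar r/\rho_*)^2\sqrt{\log m/m}$. In the saturated case we also have $m^{1/8}\varepsilon_d\le d^{-1/8}\lesssim m^{-1/10}\rho_*^{-2}$. Therefore

$$\mathcal E(r)\lesssim m^{-1/10}(\bar r/\rho_*)^2+(\bar r/\rho_*)^4. \tag{8}$$

Together with $\mathcal E\le\lambda$, this gives $\mathcal E(r)\lesssim\min\{1,\bar r^2/\rho_*^2\}$. Equation 4 proves the bound. The last assertion follows from $\rho_*^2\gtrsim\log d$ and dominated convergence. □

### B.5 Analysis of the Detector

**Lemma 4** (False alarms and detection). *The sampler in Equation 2 satisfies Assumptions 1 and 2. Put $\mathcal A=\{x:g_K(x)>3\Delta\}$ and*

$$\eta=C\big(m^{1-c\alpha^2A}+e^{-cd}\big)$$

*for suitable absolute constants $c,C$. Then:*

1. *$Q^0(\mathcal A)\le\eta$.*
2. *Condition on a nonempty set of jump steps, all at least $\alpha K$, and on jump lengths $r_i\ge8\sqrt A\,\rho_*$ with $\sum_ir_i\le\sqrt d/4$. Then $X^J_K\in\mathcal A$ with probability at least $1-\eta-\sum_i24/r_i$.*

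*Proof.* The definitions and $d/m\ge\log d\ge\log m$ give

$$1\le\ell\le m,\qquad\ell\Delta\le\sqrt d,\qquad\ell\Delta^2\ge A\log m. \tag{9}$$

Since $g_k$ is $\sqrt2$-Lipschitz, $F_k$ is $(\ell/\sqrt2)$-Lipschitz and has norm at most $\sqrt d/2$. This verifies the assumptions. We prove both claims together, with claim 1 corresponding to an empty set of jumps.

**Reduction to one dimension.** Let $W_k$ be the zero-drift chain with the same initial state, noise and jumps. Let $W_k^-=W_{k-1}+\sqrt h\,\xi_k$ be its value before the $k$-th jump. The drift acts only on $x_1$, and $g_k$ is additive in $x_1$. Thus $Y_k=g_k(X^J_k)/\Delta$ satisfies

$$Y_k=Y_{k-1}+v\,\phi(Y_{k-1})+(N_k-N_{k-1})+J_k,\qquad v=h\ell/2\le1/2,$$

where $N_0=0$ and

$$N_k-N_{k-1}=\frac{g_k(W_k^-)-g_{k-1}(W_{k-1})}{\Delta},\qquad J_k=\frac{g_k(W_k)-g_k(W_k^-)}{\Delta}.$$

We consider four events.

**(E1)** *For all $k$, $\|X_0+\sqrt h\sum_{i\le k}\xi_i\|\le\sqrt{3d}$.*

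By Lévy's maximal inequality and a chi-square tail bound, this fails with probability at most $2e^{-cd}$. On (E1), every $W_k$ and $W_k^-$ has norm below $2\sqrt d$, so the cap in $g_k$ is inactive.

**(E2)** *$|Y_0|\le\alpha\ell/4$, and hence $|Y_0|\le k_0v/2$.*

We use the bound $\mathbb Ee^{s(\chi^2_{d-1}-(d-1))}\le e^{2ds^2}$ for $|s|\le1/4$. It shows that the uncapped version of $g_0(X_0)$ has moment generating function at most $e^{t^2}$ for $|t|\le\sqrt d$. Since $\ell\Delta\le\sqrt d$, Chernoff's bound shows that (E2) fails on (E1) with probability at most $2e^{-c\alpha^2\ell^2\Delta^2}$.

**(E3)** *For all $i<j$, $|N_j-N_i|\le1/8+(j-i)v/4$.*

On (E1), the product $\Delta\cdot(N_k-N_{k-1})$ equals the martingale difference

$$\sqrt h\,\xi_{k,1}+\frac{2\sqrt h\,\langle W'_{k-1},\xi'_k\rangle\mathbf 1\{\|W_{k-1}\|\le2\sqrt d\}+h(\|\xi'_k\|^2-d+1)}{4\sqrt d}.$$

Its linear part is conditionally Gaussian with variance at most $2h$. By Cauchy–Schwarz and the chi-square bound above, its conditional moment generating function is at most $e^{3t^2h}$ for $|t|\le\sqrt d$.

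Divide the steps into at most $3\ell$ consecutive blocks of $\lfloor K/\ell\rfloor\ge K/(2\ell)$ steps, the last possibly shorter. Apply the exponential maximal inequality with $t=\ell\Delta/192$. Except with probability $6\ell e^{-c\ell\Delta^2}$, the process $N$ stays within $1/32$ of its starting value on every block. The steps $i+1,\dots,j$ meet at most $2+4(j-i)v$ blocks, and each contributes at most $1/16$. This gives (E3).

**(E4)** *$J_k\ge8$ at every jump step.*

On (E1), a jump $z=ru$ gives

$$\Delta\cdot J_k=\frac{r^2}{4\sqrt d}+\Big[z_1+\frac{2\langle(W_k^-)',z'\rangle-z_1^2}{4\sqrt d}\Big].$$

Given the Gaussian variables and the earlier jumps, the bracket has mean absolute value at most $3r/\sqrt d$. Except with probability $24/r$, we therefore have $\Delta\cdot J_k\ge r^2/(8\sqrt d)\ge8A\rho_*^2/\sqrt d=8\Delta$.

By Equation 9, all four events hold except with probability $\eta+\sum_i24/r_i$. The rest of the proof is deterministic.

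**Before the first jump.** We claim that $|Y_j-J_j|<2$ for all $j\ge k_0$ up to and including the first jump step, or up to $K$ if there is no jump. Argue by induction on $j$. At every step up to $j$, the drift term equals $-v$ whenever the preceding value of $Y$ exceeds $1$. For steps after $k_0$, this uses the induction hypothesis.

If $Y_0,\dots,Y_{j-1}$ all exceed $1$, then

$$Y_j-J_j\le k_0v/2-jv+1/8+jv/4<2 .$$

Otherwise, let $i<j$ be the last index with $Y_i\le1$. Then

$$Y_j-J_j\le1+v-(j-i-1)v+\frac18+\frac{(j-i)v}4\le\frac98+\frac{5v}4<2 .$$

The lower bound is symmetric. Without jumps we obtain $Y_K<2$, which proves claim 1.

**After the first jump.** At the first jump step $i$ we have $Y_i>6$. The drift term equals $+v$ above $4$, and later jumps only increase $Y$. By induction,

$$Y_j\ge Y_i+(j-i)v-1/8-(j-i)v/4>4\qquad\text{for all }j>i .$$

Hence $Y_K>3$, which proves claim 2. □

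### B.6 Proof of Theorem 2

*Proof.* Claim 1 follows from Theorem 1, since $\rho_*\to\infty$.

For claim 2, fix a small $\alpha$. Call the jump pattern *good* if it has between $1$ and $1/\alpha$ jumps, each at a step with $k\ge\alpha K$ and $t_k\ge\alpha$. Union bounds and Markov's inequality show that it is good with probability at least $\pi_J-3\lambda\alpha$. In a good pattern, all jump lengths lie in $[\alpha^\beta r,r]$.

Suppose first that $r\le d^{1/3}$, and use the detector with $A=\alpha^{-3}$. For large $d$, every good pattern satisfies the hypotheses of Lemma 4, and $\sum_i24/r_i\to0$. Since $m\ge2$,

$$\mathsf T(r)\ge\pi_J-3\lambda\alpha-C2^{-c/\alpha}-o(1).$$

Suppose instead that $r>d^{1/3}$, and take $F_k=0$ and $\sigma_k=1$. Let $V$ be the sum of the jumps in a good pattern. Consider the component of the last jump orthogonal to the sum of the others. It shows that $\|V\|\ge\alpha^\beta r/2$ with probability $1-o(1)$.

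Given $V$, the variable $\|X^J_K\|^2/2$ has mean $d+\|V\|^2/2$ and variance $2d+2\|V\|^2$. Chebyshev's inequality, applied to the set $\{\|x\|^2/2>d+d^{3/5}\}$, gives $\mathsf T(r)\ge\pi_J-3\lambda\alpha-o(1)$.

Let $d\to\infty$ and then $\alpha\to0$, and use Equation 1. □

### B.7 Proof of Theorem 3

*Proof.* The Student density gives $\mathbb P(\bar\rho>x)\lesssim x^{-\nu}$ for $x>0$, and $\mathbb P(x\le\rho\le2x)\gtrsim x^{-\nu}$ for $x\ge1$. Integration gives the stated orders of $G_d$. Also $\varepsilon_d\rho_*^{\nu}\to0$ uniformly in $K$ and $L$.

**Upper bound.** Apply Proposition 2 with $\theta=1$. For any cutoff $0<r_1\le\rho_0$,

$$\mathbb E[\mathcal E(\rho);\bar\rho\le r_1]\lesssim G_d+\rho_0^{-\nu}(r_1/\rho_0)^{4-\nu}+\varepsilon_d. \tag{10}$$

By Equation 8, the bound $\mathcal E\le\lambda$, and $\nu<4$,

$$\mathbb E[\mathcal E(\rho);\bar\rho>r_1]\lesssim m^{-1/10}r_1^{-\nu}+\mathbb E\min\{1,(\bar\rho/\rho_*)^4\}\lesssim m^{-1/10}r_1^{-\nu}+\rho_*^{-\nu}.$$

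Choose $r_1=\rho_0m^{-1/80}$. Both terms involving $r_1$ are then $\rho_0^{-\nu}$ times a negative power of $m$. Since $\rho_0^{-\nu}=\rho_*^{-\nu}(\log m)^{\nu/4}$, they are $O(\rho_*^{-\nu})$. Equation 4 gives the upper bound.

**Lower bound from zero drift.** Let $\mathcal I$ be the set of steps with $K/4\le k\le3K/4+1$. It has at least $K/2$ elements, and $a_k\ge4^{-\beta}$ on it. Thus, with probability at least $c$, exactly one jump occurs and its step lies in $\mathcal I$.

Take $F_k=0$ and $\sigma_k=1$. Given the sum $V$ of the jumps, $\|X^J_K\|^2/2$ has the law of $\chi^2_{d+2N}$, where $N\sim\mathrm{Poisson}(\|V\|^2/4)$. The density of $\chi^2_d$ is at least $c/\sqrt d$ on $[d-\sqrt d,d]$, and $\mathbb P(\chi^2_{2j}\ge j)\ge c$. Hence

$$\mathbb P(\chi^2_{d+2j}>d)-\mathbb P(\chi^2_d>d)\gtrsim\min\{1,j/\sqrt d\}.$$

A Poisson variable with mean $\mu$ satisfies $\mathbb P(N\ge1)\ge\mu/2$ if $\mu\le1$, and $\mathbb P(N\ge\mu/2)\ge c$ otherwise. So $\mathbb E\min\{1,N/\sqrt d\}\gtrsim\min\{1,\mu/\sqrt d\}$. Restricting to a single jump in $\mathcal I$ gives

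$$\mathsf T(\rho)\gtrsim G_d. \tag{11}$$

**Lower bound from the detector.** Use Equation 2 with $\alpha=1/4$ and a large constant $A$, so that $\eta\le1/4$ for large $d$. Until $A$ is fixed below, constants do not depend on it. We must check that short jumps cannot cancel the effect of long ones.

Put $r_1=\rho_0\eta^{1/8}$, and call a jump *large* if $\bar\rho_k>r_1$. Let $X^s$ be the sampler with the large jumps deleted, and let $Q^s$ be its output law. This is JumpSampler with radius $\rho\mathbf 1\{\bar\rho\le r_1\}$. By Equations 4 and 10,

$$\mathrm{TV}(Q^s,Q^0)\le C\omega,\qquad\omega:=G_d+\rho_0^{-\nu}\eta^{(4-\nu)/8}+\varepsilon_d .$$

Given a large jump at step $k$, the chain $X^s$ has the same law as it has given $B_k=0$. Since $\mathbb P(B_k=0)\ge1/2$ and $Q^s(\mathcal A)\le\eta+C\omega$,

$$\mathbb P(X^s_K\in\mathcal A,\ \text{some jump is large})\le2\lambda\,\mathbb P(\bar\rho>r_1)\,Q^s(\mathcal A)\lesssim r_1^{-\nu}\eta+\omega\lesssim\omega .$$

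The chains $X^J$ and $X^s$ agree when no jump is large. Therefore

$$\mathbb P(X^J_K\in\mathcal A,\ \text{no jump is large})\ge Q^0(\mathcal A)-C\omega .$$

Now put $R=8\cdot4^\beta\sqrt A\,\rho_*$, which exceeds $r_1$. With probability at least $cA^{-\nu/2}\rho_*^{-\nu}$, exactly one jump occurs, its step lies in $\mathcal I$, and its radius lies in $[R,2R]$. For large $d$, Lemma 4 then gives $X^J_K\in\mathcal A$ with conditional probability at least $1/2$. Adding the two disjoint contributions,

$$\mathsf T(\rho)\ge cA^{-\nu/2}\rho_*^{-\nu}-C\rho_*^{-\nu}(\log m)^{\nu/4}\eta^{(4-\nu)/8}-C\varepsilon_d-CG_d .$$

The quantity $\sup_{m\ge2}(\log m)^{\nu/4}m^{(1-cA/16)(4-\nu)/8}$ decays exponentially in $A$. We can therefore fix $A$, and then take $d$ large, so that the two middle terms total at most half of the first. This gives $\mathsf T(\rho)+CG_d\gtrsim\rho_*^{-\nu}$. Combining it with Equation 11 yields $\mathsf T(\rho)\gtrsim G_d+\rho_*^{-\nu}$. □
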